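# Simultaneous Release of Gaussian Differentially Private $e$-values: Lower Bounds, Shared Noise, and the Airy Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order, how much evidence must be given up to publish $m$ valid $e$-values under Gaussian differential privacy ($\mu$-GDP), when only their log-sensitivity $\Delta$ is known. The Gaussian construction of Kuang, Gang and Xia lowers the expected logarithm of each $e$-value by $m\Delta^2/(2\mu^2)$. We show that no mechanism that randomizes the coordinates independently can reduce this worst-case loss by more than $\mu^2/(8m)$. Over all mechanisms, however, the minimax loss for fixed $\Delta$ and $\mu$ is $(c_{\mathrm A}+o(1))\sqrt m\,\Delta/\mu$ as $m\to\infty$. The constant $c_{\mathrm A}=2.752\ldots$ is determined by the first zero of the Airy function. The bound is attained by a mechanism with shared noise that satisfies $\mu$-GDP exactly at every $m\ge2$. In the same regime, we characterize all limiting distributions of the loss and show that $2\pi$ is the sharp constant for its maximum over the coordinates.

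## 1 Introduction

Large studies often publish a table with one measure of evidence per hypothesis, which later users threshold or combine with new data. $e$-values suit this purpose. They can be multiplied across independent studies, and they support false discovery rate (FDR) control under arbitrary dependence (Wang and Ramdas, 2022). When the underlying records are sensitive, the table as a whole must also be private.

Kuang, Gang and Xia (2026) construct private $e$-values under $\mu$-GDP by multiplying with log-normal noise. For $m$ $e$-values of log-sensitivity $\Delta$, their canonical mechanism returns $E_ie^{-\xi_i}$ with independent
$$\xi_i\sim\mathcal N(\kappa^2/2,\ \kappa^2),\qquad \kappa=\sqrt m\,\Delta/\mu .$$
For large $\kappa$, the main cost is the mean $\kappa^2/2$, which compensates for rare draws that inflate an $e$-value. This inflation of the noise motivates their peeling algorithm, which reports zero for all but a selected set of hypotheses.

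We ask how far the cost of publishing the whole table can be reduced. Nonnegative log-noise would need no compensation, but a noise distribution with a hard edge violates GDP. We show that the tails required by GDP can be supplied by two random variables shared among all coordinates. For fixed $\Delta$ and $\mu$ and large $m$, this lowers the loss from $\kappa^2/2$ to about $2.752\kappa$. We also prove that no mechanism has a smaller leading constant.

### 1.1 Related Work

Csillag and Mesquita (2026) introduced biased multiplicative noise for private $e$-values. Both they and Kuang, Gang and Xia (2026) release several $e$-values by dividing the privacy budget among independent noises. Jacobsen et al. (2026) find the optimal e-power for a single simple testing problem under pure differential privacy.

For answering many queries, Steinke and Ullman (2016), Ghazi, Kumar and Manurangsi (2021), and Dagan and Kur (2022) reduce the maximal error below that of Gaussian noise. Their results concern $(\epsilon,\delta)$-privacy and do not identify sharp constants. Shifting the bounded noise of Dagan and Kur gives $e$-values with loss of order $\sqrt m$ for a fixed pair $(\epsilon,\delta)$. That noise satisfies no GDP guarantee, and Theorem 1 shows that no independent noise can replace it.

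The connection between Fisher information and privacy is known. Dong, Su and Zhang (2021) use it in a central limit theorem for trade-off functions. Farokhi (2019) and Alghamdi et al. (2023) design noise from Schrödinger ground states, and the latter obtain a two-sided Airy density for absolute error. The extremal property of the squared sine density is classical (Bickel, 1981). The new difficulty here is to realize such distributions while bounding the entire trade-off curve and an exponential moment.

Our construction uses the Hopf–Lax semigroup, whose relation to Fisher information is studied by Bobkov, Gentil and Ledoux (2001). The privacy proof uses a weighted, non-asymptotic form of the martingale variation bound of Mertens and Zamir (1977), which we prove directly. The lower bound perturbs the input by random signs, in the spirit of fingerprinting arguments (Bun, Ullman and Vadhan, 2014).

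### 1.2 Our Contributions

All results concern mechanisms that see only the $e$-values and must work for every construction of log-sensitivity at most $\Delta$.

1. **A barrier for independent noise.** Every mechanism whose outputs are independent given its input has worst-case loss at least $\kappa^2/2-\mu^2/(8m)$.

2. **The minimax loss.** If $m\to\infty$ while $\mu^2$ and $\Delta^2/\mu^2$ are $o(m)$, the minimax loss is asymptotic to the value $\mathcal L(\kappa)$ of a one-dimensional variational problem. This value is below $\kappa^2/2$ for every $\kappa>0$, and it grows as $c_{\mathrm A}\kappa$.

3. **All attainable loss distributions.** If in addition $\kappa\to\infty$, the limiting laws of the loss divided by $\kappa$ are exactly the laws on $[0,\infty)$ with Fisher information at most one. The sharp high-probability bound on the largest of the $m$ losses is $(2\pi+o(1))\kappa$.

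4. **An exactly private algorithm.** Our mechanism has explicit parameters, satisfies $\mu$-GDP for every $m\ge2$, and preserves the expectation of each $e$-value.

### 1.3 Organization

Section 2 defines the problem, and Section 3 states the optimal bounds. Section 4 constructs the mechanism and applies it to multiple testing. Section 5 evaluates its finite-sample guarantee, and Section 6 discusses limitations. All proofs are in the supplement.

## 2 Preliminaries

### 2.1 Differential Privacy Framework

Write $x=(\log E_1,\dots,\log E_m)\in\mathbb R^m$. A *release* is a randomized map from $x$ to $Y\in\mathbb R^m$, and the published values are $\widetilde E_i=e^{Y_i}$. Inputs $x,x'$ are neighbors if $\|x-x'\|_\infty\le\Delta$. Throughout, $\Delta,\mu>0$ and
$$\sigma=\Delta/\mu,\qquad \kappa=\sqrt m\,\sigma .$$
The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$.

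A release satisfies $\mu$-GDP (Dong, Roth and Su, 2022) if and only if
$$\Phi^{-1}\big(\mathbb E_{x'}f(Y)\big)\le\Phi^{-1}\big(\mathbb E_xf(Y)\big)+\mu \tag{1}$$
for all neighbors and all measurable $f$ with values in $[0,1]$. Squared GDP parameters add under adaptive composition. Group privacy and data processing give, for the output laws $P_x$ and integers $k\ge0$,
$$\mathrm{KL}(P_{x'}\|P_x)\le k^2\mu^2/2\qquad\text{if }\|x-x'\|_\infty\le k\Delta. \tag{2}$$
We combine this with the Donsker–Varadhan inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$.

### 2.2 $e$-values and Loss of Evidence

An $e$-value is a nonnegative statistic whose null expectation is at most one.

**Definition 1.** A release is *feasible* if it satisfies $\mu$-GDP and, for every random input $X$ and every $i$, $\mathbb Ee^{X_i}\le1$ implies $\mathbb Ee^{Y_i}\le1$. Its *loss* is
$$\sup_{x\in\mathbb R^m}\ \frac1m\sum_{i=1}^m\mathbb E_x(x_i-Y_i).$$
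The *minimax loss* $\mathcal R_m$ is the infimum of the loss over feasible releases.

For multiplicative noise, the loss is the average reduction in expected log-growth under any alternative. The canonical mechanism has loss $\kappa^2/2$. Outputs equal to zero would have infinite loss, so excluding them is no restriction.

Every feasible release satisfies
$$\mathbb E_xe^{Y_i}\le\max(1,e^{x_i}). \tag{3}$$
For $x_i\le0$, take $X=x$. Otherwise, let $X=x$ with probability $q<e^{-x_i}$, and let $X_i$ be sufficiently negative on the remaining event. Then $q\,\mathbb E_xe^{Y_i}\le1$, and we let $q\uparrow e^{-x_i}$. In particular, the loss is well defined.

### 2.3 Fisher Information

For a nonnegative, integrable, absolutely continuous function $u$, put $I(u)=\int_{u>0}(u')^2/u=4\int\{(\sqrt u)'\}^2$. For a law $\nu$, let $I(\nu)=I(u)$ if $\nu$ has such a density $u$, and $I(\nu)=\infty$ otherwise. We use the variational formula (Huber, 1981, Section 4.4)
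$$I(\nu)=\sup_{h\in C_c^1(\mathbb R)}\int(2h'-h^2)\,d\nu. \tag{4}$$
It implies that $I$ is convex and does not increase under convolution.

## 3 The Optimal Loss of Evidence

### 3.1 Independent Randomization

The first result covers every independent noise distribution. It also allows each output to depend on all of the inputs.

**Theorem 1.** *Suppose that a feasible release has independent outputs $Y_1,\dots,Y_m$ under every input. Then its loss is at least*
$$\frac{\kappa^2}{2}-\frac{\mu^2}{8m}.$$
*Without the independence assumption, the loss is at least $\sigma^2/2-\mu^2/8$.*

The canonical mechanism is therefore essentially optimal for parties who randomize separately. Any substantial improvement requires dependence.

### 3.2 The Minimax Loss

Let $\rho(y)=y+e^{-y}-1\ge0$. If a log-noise $\xi$ satisfies the validity constraint $\mathbb Ee^{-\xi}\le1$, then $\mathbb E\xi\ge\mathbb E\rho(\xi)$. This leads to the function
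$$\mathcal L(\kappa)=\inf\Big\{\int\rho(\kappa z)\,\nu(dz):\ I(\nu)\le1\Big\}.$$
Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
$$r=2\sqrt{a/3},\qquad c_{\mathrm A}=4(a/3)^{3/2}=2.752\ldots$$
The *Airy law* is the law on $[0,\infty)$ with density proportional to $\mathrm{Ai}(z/r-a)^2$.

**Proposition 1.**

*(a) Among laws on $[0,\infty)$ with $I(\nu)\le1$, the smallest mean is $c_{\mathrm A}$, and only the Airy law attains it.*

*(b) The function $\mathcal L$ is positive and continuous on $(0,\infty)$, and $\mathcal L(\kappa)<\kappa^2/2$. Moreover, $\mathcal L(\kappa)\sim\kappa^2/2$ as $\kappa\to0$, and $\mathcal L(\kappa)\sim c_{\mathrm A}\kappa$ as $\kappa\to\infty$.*

Our main theorem identifies $\mathcal L(\kappa)$ with the minimax loss. The parameters $\Delta$ and $\mu$ may depend on $m$.

**Theorem 2.** *If $m\to\infty$ with $\mu^2=o(m)$ and $\sigma^2=o(m)$, then*
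$$\mathcal R_m=(1+o(1))\,\mathcal L(\kappa).$$
*In particular, for fixed $\Delta$ and $\mu$,*
$$\mathcal R_m=(c_{\mathrm A}+o(1))\,\frac{\sqrt m\,\Delta}{\mu}.$$
*The lower bound still holds if the supremum in Definition 1 is restricted to $[0,B]^m$, for any $B$ with $B/\kappa\to\infty$.*

**Remark 1.** The lower bound uses privacy only through the Kullback–Leibler bound (2). In this regime, strengthening that bound to full $\mu$-GDP has no leading-order cost.

**Remark 2.** Some condition on $\sigma$ is necessary. If $\mu$ is fixed, $m\to\infty$ and $\sigma^2/m\to\infty$, then $\mathcal R_m\sim\sigma^2/2$. This follows from Theorem 1 and from bound (6) below, with $\eta$ close to one and the smallest permitted $\lambda$.

### 3.3 Attainable Loss Distributions

Rejection probabilities depend on the whole distribution of the loss. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $Y$. Denote by $\nu_x$ the law of $(x_J-Y_J)/\kappa$ under input $x$. A law $\nu$ on $\mathbb R$ is *attainable* if, for some sequence of feasible releases, $\nu_x$ converges weakly to $\nu$ along every sequence of inputs.

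**Theorem 3.** *Assume the conditions of Theorem 2 and $\kappa\to\infty$.*

*(a) A law $\nu$ is attainable if and only if $\nu([0,\infty))=1$ and $I(\nu)\le1$.*

*(b) Feasible releases satisfying*
$$\inf_x\ \mathbb P_x\big(\widetilde E_i\ge e^{-c\kappa}E_i\text{ for all }i\big)\to1$$
*exist if $c>2\pi$, and do not exist if $c<2\pi$.*

## 4 A Shared-Noise Algorithm for $e$-values

Fix a target law $\nu$ with $I(\nu)\le1$. For $m$ independent draws from $\nu$, the gradient of the log-density has mean squared length at most $m$. It can be much longer on rare events, and GDP constrains those events too. We modify the joint law so that nearly the same bound holds everywhere.

### 4.1 Gaussian Envelopes

Let $m\ge2$ and $b=m^{1/4}$. First smooth $\nu$ with a narrow Laplace density:
$$u(z)=\int\tfrac b2e^{-b|z-y|}\,\nu(dy).$$
Then $I(u)\le1$, and $\log u$ is $b$-Lipschitz. Put $u_0=u$, $A_0=1$ and, for $t>0$,
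$$u_t(z)=\sup_{y}\,u(y)e^{-(z-y)^2/(2t)},\qquad A_t=\int u_t(z)\,dz. \tag{5}$$
The growth of the mass $A_t$ is controlled by Fisher information.

**Lemma 1.** *For $s,t\ge0$, the function $\log u_t$ is $b$-Lipschitz, $u\le u_t\le e^{b^2t/2}u$, and $(u_t)_s=u_{t+s}$. Moreover, $A_{t+s}\le e^{s/2}A_t$.*

Draw an exponential variable $T$ with rate $b^3/2$. Given $T$, draw $\zeta_1,\dots,\zeta_m$ independently from the density $u_T/A_T$. Let $p$ be the unconditional density of $\zeta$.

**Lemma 2.** *The density $p$ is positive and invariant under permutations, and $\log p$ is Lipschitz. Almost everywhere,*
$$\|\nabla\log p\|_2^2\le m+b^3,\qquad\|\nabla\log p\|_\infty\le b.$$
*The density of each $\zeta_i$ is at most $\frac b{b-1}u$.*

### 4.2 The Release Mechanism

Define
$$\Gamma=\sqrt{m+b^3+4b^2\log m}+2b,$$
so that $\Gamma/\sqrt m\to1$. The next lemma converts the gradient bounds into a Gaussian comparison that holds at every threshold.

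**Lemma 3.** *Let $g\in\mathbb R^m$ satisfy $\|g\|_2^2\le m+b^3$ and $\|g\|_\infty\le b$. Let $v\in[-1,1]^m$ have average $\bar v$, and let $V$ be a uniformly random permutation of $v$. Then $S=\sum_jg_j(V_j-\bar v)$ satisfies*
$$\mathbb E(S-y)_+\le\mathbb E(\Gamma Z-y)_+\qquad\text{for all }y\in\mathbb R.$$

Barber (2024) proves a related bound on moment generating functions. We need the form above to obtain GDP without losing a constant factor.

Lemma 3 handles changes of the input that sum to zero. The remaining direction $\mathbf 1=(1,\dots,1)$ is protected by one shared Gaussian variable, which receives a fraction $\eta$ of the squared privacy budget.

> **Algorithm 1** (Shared-Noise Release)
>
> **Input:** $e$-values $E_1,\dots,E_m$; a law $\nu$ with $I(\nu)\le1$; a fraction $\eta\in(0,1)$; a scale $\lambda\ge\sigma\Gamma/\sqrt{1-\eta}$.
>
> 1. Draw $T$ from the exponential distribution with rate $b^3/2$.
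> 2. Given $T$, draw $\zeta_1,\dots,\zeta_m$ independently from $u_T/A_T$.
> 3. Draw an independent $Z\sim\mathcal N(0,1)$, and set $\tau=\sigma/\sqrt\eta$.
> 4. Return only the values
> $$\widetilde E_i=E_i\cdot\frac{e^{-\lambda\zeta_i}}{m^{-1}\sum_je^{-\lambda\zeta_j}}\cdot e^{-\tau Z-\tau^2/2},\qquad i=1,\dots,m.$$

The middle factor has mean one by exchangeability, as for the soft-rank $e$-values of Wang and Ramdas (2022).

**Theorem 4.** *For every $m\ge2$, Algorithm 1 satisfies $\mu$-GDP and $\mathbb E_x\widetilde E_i=E_i$, so it is feasible. If $m\ge16$ and $\nu$ is the Airy law, its loss is at most*
$$\lambda\Big(\frac b{b-1}\,c_{\mathrm A}+\frac{2+\log m}b\Big)+\frac{\sigma^2}{2\eta}. \tag{6}$$

### 4.3 Multiple Testing

The e-BH procedure controls the FDR at its nominal level for arbitrarily dependent $e$-values (Wang and Ramdas, 2022). Applied to the output of Algorithm 1, it therefore gives finite-sample FDR control under $\mu$-GDP. The algorithm can also replace the value-release step of peeling.

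**Corollary 1.**

*(a) Assume the conditions of Theorem 3 and fix $c>2\pi$. The inputs of Algorithm 1 can be chosen so that, with probability tending to one, e-BH at level $\alpha$ applied to $\widetilde E$ rejects every hypothesis that e-BH at level $\alpha e^{-c\kappa}$ rejects from $E$.*

*(b) Select $s$ indices by the Gumbel steps of Algorithm 2 in Kuang, Gang and Xia (2026). Release their $e$-values jointly by Algorithm 1 with budget $\mu/\sqrt2$, and set the others to zero. The output consists of valid $e$-values and satisfies $\mu$-GDP. For fixed $\Delta,\mu$ and $s\to\infty$, suitable inputs reduce the expected log-loss of each selected value from $s\sigma^2$ to at most $(c_{\mathrm A}+o(1))\sqrt{2s}\,\sigma$.*

## 5 Numerical Illustration

We evaluate (6) at $\Delta=0.005$ and $\mu=0.25$, the values in the genome-wide study of Kuang, Gang and Xia (2026). We take $\eta=0.002$ and the smallest permitted $\lambda$. The last row uses the number of hypotheses in that study.

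| $m$ | Canonical loss $\kappa^2/2$ | Bound (6), rounded up |
|---|---|---|
| $100{,}000$ | $20$ | $29$ |
| $1{,}000{,}000$ | $200$ | $75$ |
| $6{,}196{,}160$ | $1239$ | $168$ |

The bound certifies no gain in the first row and a more than sevenfold reduction in the last.

## 6 Discussion

For fixed sensitivity and budget, the optimal loss per $e$-value is of order $m$ under independent randomization and of order $\sqrt m$ under joint randomization. We have determined the leading constant in both cases. The improvement requires the shared noise to be generated jointly and kept secret.

Our lower bounds concern a full table released from the sensitivity bound alone. They do not exclude gains from additional structure in the data, or from reporting only a short list of discoveries. They also do not address the question of Kuang, Gang and Xia (2026) about the most powerful log-concave noise for a single test.

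For fixed $\mu$ and $m\to\infty$, one regime remains. When $\sigma^2$ is of order $m$, Theorems 1 and 4 show that $\mathcal R_m$ is of order $m$, but we do not determine the constant.

---

# Supplementary Material

The proofs follow the order of the statements. Theorems 2 and 3 use Lemmas 1–3 and Theorem 4, whose proofs need nothing from Section 3 except Proposition 1(a).

## A Technical Proofs

### A.1 Proof of Theorem 1

Let $h$ be a nonnegative integer multiple of $\Delta$. Let $K_i$ be the Kullback–Leibler divergence of the law of $Y_i$ under input $h\mathbf 1$ from its law under input $0$. By the Donsker–Varadhan inequality and (3),
$$\mathbb E_{h\mathbf 1}Y_i\le K_i+\log\mathbb E_0e^{Y_i}\le K_i.$$
Under independence the divergences add, so (2) gives $\sum_iK_i\le h^2/(2\sigma^2)$. The loss is therefore at least
$$h-\frac{h^2}{2\kappa^2}=\frac{\kappa^2}2-\frac{(h-\kappa^2)^2}{2\kappa^2}.$$
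Choose $h$ within $\Delta/2$ of $\kappa^2$, and use $\Delta^2/\kappa^2=\mu^2/m$.

Without independence, data processing still gives $K_i\le h^2/(2\sigma^2)$ for each $i$. The same calculation then applies with $\sigma$ in place of $\kappa$. $\square$

### A.2 Proof of Proposition 1

*Part (a).* The operator $-d^2/dy^2+y$ on $(0,\infty)$, with Dirichlet boundary condition, has simple lowest eigenvalue $a$ and eigenfunction $\mathrm{Ai}(y-a)$. Thus
$$\int(\psi')^2+\int y\psi^2\ge a\qquad\text{for }\psi\in H_0^1(0,\infty),\ \|\psi\|_2=1,$$
with equality only for the normalized eigenfunction $\psi_0$, up to sign.

Let $W\ge0$ have Fisher information at most one. Its density is continuous on $\mathbb R$ and hence vanishes at zero. Taking $\psi^2$ to be the density of $W/r$ gives $r^2/4+\mathbb EW/r\ge a$. Therefore
$$\mathbb EW\ge ar-r^3/4=c_{\mathrm A},$$
and equality forces the Airy law.

Conversely, rescaling $\psi_0$ shows that $s^2\int(\psi_0')^2+s^{-1}\int y\psi_0^2$ is minimized at $s=1$, with value $a$. Hence $\int(\psi_0')^2=a/3$ and $\int y\psi_0^2=2a/3$. The Airy law thus has information $4a/(3r^2)=1$ and mean $2ar/3=c_{\mathrm A}$.

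Part (b) uses a compactness lemma, which we also need for Theorem 2.

**Lemma A.1.** *Let $\kappa_n\to\kappa_\infty\in[0,\infty]$, and suppose that the laws $\nu_n$ satisfy*
$$\limsup_n\int(2h'-h^2)\,d\nu_n\le1\qquad\text{for every }h\in C_c^1(\mathbb R). \tag{7}$$
*Set $w_n$ equal to $\kappa_n^2$, $1$ or $\kappa_n$ according as $\kappa_\infty$ is zero, positive and finite, or infinite. Then $\liminf_n w_n^{-1}\int\rho(\kappa_nz)\,\nu_n(dz)$ is at least $1/2$, $\mathcal L(\kappa_\infty)$ or $c_{\mathrm A}$, respectively.*

*Proof.* The functions $f_n(z)=\rho(\kappa_nz)/w_n$ are nonnegative and convex, and they vanish at zero. The values $f_n(\pm1)$ are bounded below by some $c>0$, so $f_n(z)\ge c|z|$ for $|z|\ge1$.

We may assume that the lower limit is finite and pass to a subsequence attaining it. The laws are then tight, so a further subsequence converges weakly to some $\nu$. By (4) and (7), $I(\nu)\le1$.

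Whenever $z_n\to z$, we have $\liminf f_n(z_n)\ge f(z)$. Here $f(z)=z^2/2$ in the first case and $f(z)=\rho(\kappa_\infty z)$ in the second. In the third case, $f(z)=z$ for $z\ge0$ and $f(z)=\infty$ for $z<0$. Skorokhod's representation and Fatou's lemma bound the lower limit from below by $\int f\,d\nu$. The three claims now follow from the Cramér–Rao inequality, the definition of $\mathcal L$, and part (a). $\square$

*Part (b).* Optimizing over translations of a law $\nu$ with $I(\nu)\le1$ gives
$$\mathcal L(\kappa)\le\Psi(\nu):=\kappa\int z\,d\nu+\log\int e^{-\kappa z}\,d\nu$$
whenever both integrals are finite. The standard normal law has $\Psi=\kappa^2/2$.

The functions $1,z,z^2,e^{-\kappa z}$ are linearly independent. We can therefore choose $h\in C_c^\infty$ whose inner products with them in $L^2(\phi)$ are $0,0,1,-1$. For small $\varepsilon>0$, the density $(1+\varepsilon h)\phi$ has
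$$I=1+\varepsilon\int(2-z^2)h\phi+O(\varepsilon^2)=1-\varepsilon+O(\varepsilon^2)<1$$
and $\Psi=\log(e^{\kappa^2/2}-\varepsilon)$. Hence $\mathcal L(\kappa)<\kappa^2/2$.

By scaling, $\mathcal L(\kappa)$ is the value at $j=\kappa^{-2}$ of $\inf\{\int\rho\,d\nu:I(\nu)\le j\}$. This function of $j$ is finite and convex on $(0,\infty)$, so it is continuous.

A density $u$ with $I(u)\le1$ satisfies $\sup u\le\frac12\int|u'|\le\frac12$. It therefore puts mass at least $1/2$ on $\{|z|\ge1/2\}$, which proves that $\mathcal L(\kappa)>0$.

Finally, $\rho(y)\le y$ for $y\ge0$, so the Airy law gives $\mathcal L(\kappa)\le c_{\mathrm A}\kappa$. Lemma A.1, applied to near-minimizers, supplies the matching lower bounds as $\kappa\to0$ and as $\kappa\to\infty$. $\square$

### A.3 Proof of Theorem 2

The lower bound rests on the following constraint on the average loss distribution.

**Lemma A.2.** *Suppose that $m\to\infty$, $\mu^2=o(m)$ and $B/\kappa\to\infty$. For all large $m$, there is a prior on $[0,B]^m$ such that the following holds for any sequence of feasible releases. The prior averages $\bar\nu_m$ of $\nu_x$ satisfy (7), and $\int e^{-\kappa z}\,d\bar\nu_m\le1$.*

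*Proof.* Put $\delta=\Delta/\kappa=\mu/\sqrt m$. Then $\delta\to0$, and $B>4\Delta$ eventually. Let $U$ be uniform on $[\Delta,B-\Delta]^m$, and let $V$ be an independent vector of independent fair signs. The prior is the law of $X=U+\Delta V$. Since $X\ge0$, the exponential bound follows from (3).

Let $Q$ be the law of $(U,V,Y)$ when the release is applied to $X$. Let $P$ be its law when the release is applied to $U$. By (2), $\mathrm{KL}(Q\|P)\le\mu^2/2=m\delta^2/2$.

Fix $h\in C_c^1$, and set $g_i=-\delta h((U_i-Y_i)/\kappa)$. Under $P$, the signs are independent of $(U,Y)$. Hence
$$\mathbb E_P\exp\Big\{\sum_i(V_ig_i-g_i^2/2)\Big\}=\mathbb E_P\prod_i\cosh(g_i)e^{-g_i^2/2}\le1.$$
Write $z_i=(X_i-Y_i)/\kappa$, so that $g_i=-\delta h(z_i-\delta V_i)$. The Donsker–Varadhan inequality, divided by $m\delta^2/2$, gives
$$\frac1m\sum_i\mathbb E_Q\Big[-\frac2\delta V_i\,h(z_i-\delta V_i)-h(z_i-\delta V_i)^2\Big]\le1. \tag{8}$$

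Under $Q$, the sign $V_i$ remains fair given $(X,Y)$ on the event $\{2\Delta\le X_i\le B-2\Delta\}$. On this event, the conditional expectation of the bracket in (8) is $H_\delta(z_i)$, where
$$H_\delta(z)=\frac{h(z+\delta)-h(z-\delta)}\delta-\frac{h(z+\delta)^2+h(z-\delta)^2}2.$$
The complementary event has probability $2\Delta/(B-2\Delta)$. Both the bracket and $H_\delta$ are bounded in absolute value by $2\|h\|_\infty/\delta+\|h\|_\infty^2$. Consequently,
$$\int H_\delta\,d\bar\nu_m\le1+\frac{4\kappa}{B-2\Delta}\big(2\|h\|_\infty+\delta\|h\|_\infty^2\big)=1+o(1).$$
Since $H_\delta\to2h'-h^2$ uniformly, (7) follows. $\square$

By passing to subsequences, it suffices to prove the theorem when $\kappa\to\kappa_\infty\in[0,\infty]$.

*Lower bound.* The worst-case loss over $[0,B]^m$ is at least its prior average. By Lemma A.2, this average satisfies
$$\kappa\int z\,d\bar\nu_m\ge\int\rho(\kappa z)\,d\bar\nu_m.$$
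Lemma A.1 and Proposition 1(b) show that the right side is at least $(1-o(1))\mathcal L(\kappa)$.

*Upper bound.* If $\kappa_\infty=0$, the canonical mechanism suffices. Otherwise, use Algorithm 1 with
$$\eta=(\sigma/\sqrt m)^{1/2}\to0,\qquad\text{so that}\qquad\tau^2=\eta\kappa,\qquad\frac{\sigma\Gamma}{\sqrt{1-\eta}}\sim\kappa. \tag{9}$$

If $\kappa_\infty=\infty$, take the Airy law and the smallest permitted $\lambda$. Then (6) equals $(c_{\mathrm A}+o(1))\kappa$.

If $0<\kappa_\infty<\infty$, fix $\lambda>\kappa_\infty$, which is permitted for large $m$. Fix also a law $\nu$ with $I(\nu)\le1$ and $\int\rho(\lambda z)\,d\nu<\infty$. By $\log y\le y-1$ and Lemma 2, the loss satisfies
$$\mathbb E\Big[\lambda\zeta_1+\log\frac1m\sum_je^{-\lambda\zeta_j}\Big]+\frac{\tau^2}2\le\mathbb E\rho(\lambda\zeta_1)+o(1)\le\frac b{b-1}\int\rho(\lambda z)u(z)\,dz+o(1).$$
For $b>\lambda$, the last integral equals
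$$\lambda\int z\,d\nu+\frac{\int e^{-\lambda z}\,d\nu}{1-\lambda^2/b^2}-1,$$
which tends to $\int\rho(\lambda z)\,d\nu$. Taking the infimum over $\nu$ gives $\limsup\mathcal R_m\le\mathcal L(\lambda)$. Let $\lambda\downarrow\kappa_\infty$, and use the continuity of $\mathcal L$. $\square$

### A.4 Proof of Theorem 3

*Necessity.* Apply Lemma A.2 with any $B$ such that $B/\kappa\to\infty$. Markov's inequality gives $\bar\nu_m((-\infty,-\varepsilon])\le e^{-\kappa\varepsilon}\to0$ for every $\varepsilon>0$. Thus every weak limit of $\bar\nu_m$ is supported on $[0,\infty)$, and by (4) it has information at most one.

In (a), convergence along every sequence of inputs implies that $\int f\,d\nu_x\to\int f\,d\nu$ uniformly in $x$, for each bounded continuous $f$. Hence $\bar\nu_m\to\nu$ weakly, which proves necessity.

In (b), the stated guarantee implies $\bar\nu_m((c,\infty))\to0$. A subsequence then converges to a law on $[0,c]$ with information at most one. The square root $\psi$ of its density vanishes at both endpoints. Wirtinger's inequality gives
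$$1\ge4\int(\psi')^2\ge4\pi^2/c^2,$$
so $c\ge2\pi$.

*Sufficiency.* Use Algorithm 1 with (9) and the smallest permitted $\lambda$. Put $D=\lambda^{-1}\log(m^{-1}\sum_je^{-\lambda\zeta_j})$. Then
$$\frac{x_i-Y_i}\kappa=\frac\lambda\kappa(\zeta_i+D)+\frac{\tau Z+\tau^2/2}\kappa. \tag{10}$$
The right side does not depend on $x$. Its last term tends to zero in probability, and $\lambda/\kappa\to1$.

If $\nu$ is supported on a closed interval $F$, Lemma 2 and the Laplace tail give
$$\mathbb P\big(\max_j\operatorname{dist}(\zeta_j,F)>\varepsilon\big)\le\frac{mb}{b-1}e^{-b\varepsilon}\to0. \tag{11}$$

For (a), we may assume that the support of $\nu$ has left endpoint zero. A translation by $z_0>0$ is obtained by multiplying all outputs by $e^{-\kappa z_0}$, which preserves feasibility. By Lemma 2, the law of $\zeta_i$ is within total variation distance $1/(b-1)$ of $u$, so it converges weakly to $\nu$. It remains to show that $D\to0$ in probability.

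Fix $\varepsilon>0$. Since $D\le-\min_j\zeta_j$, (11) gives $D\le\varepsilon$ with probability tending to one. In the other direction, $u_T/A_T\ge e^{-T/2}u$ by Lemma 1, and $T\to0$ in probability. Also, $q=\nu([0,\varepsilon))$ is positive. By Chebyshev's inequality given $T$, at least $qm/2$ of the $\zeta_j$ lie below $\varepsilon$ with probability tending to one. On that event,
$$D\ge-\varepsilon+\lambda^{-1}\log(q/2).$$
Since $\lambda\to\infty$, this proves (a).

For (b), take the density $\pi^{-1}\sin^2(z/2)$ on $[0,2\pi]$, which has information one. We have $\zeta_i+D\le\max_j\zeta_j-\min_j\zeta_j$ for every $i$. The claim follows from (10) and (11). $\square$

### A.5 Proof of Lemma 1

Write $u_t(z)=\sup_wu(z+w)e^{-w^2/(2t)}$. The Lipschitz property passes to this supremum. The two-sided bound follows by taking $w=0$ and by using $b|w|-w^2/(2t)\le b^2t/2$. The semigroup identity follows from
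$$\min_{w+w'=d}\Big\{\frac{w^2}t+\frac{(w')^2}s\Big\}=\frac{d^2}{t+s}.$$
In particular, $A_t\le A_{t+s}\le e^{b^2s/2}A_t$, so $A_t$ is continuous in $t$ and at least one.

*Step 1: a bound on the added mass.* Let $f$ be any positive integrable function with Lipschitz logarithm, and define $f_s$ as in (5). We claim that
$$\int f_s\le\int f+\frac s2I(f). \tag{12}$$

First restrict the supremum defining $f_s$ to points $y_1<\dots<y_n$. After multiplication by $e^{z^2/(2s)}$, the competing functions have affine logarithms with increasing slopes. Discard those that are never the unique maximum, and relabel the rest. There are then breakpoints $-\infty=z_0<\dots<z_n=\infty$ such that the $j$th function is largest on $(z_{j-1},z_j)$.

Let $G(w)=\int_0^we^{-y^2/(2s)}\,dy$, and extend $G$ and $G'$ to $\pm\infty$ by their limits. Put $y_0=-\infty$ and $y_{n+1}=\infty$. Since $f$ and $f'$ are integrable, $f$ vanishes at infinity. Regrouping terms, the integral of the restricted supremum is
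$$\sum_{j=1}^nf(y_j)\{G(z_j-y_j)-G(z_{j-1}-y_j)\}=\sum_{j=0}^n\int_{y_j}^{y_{j+1}}\{f(y)G'(z_j-y)-f'(y)G(z_j-y)\}\,dy.$$
Each integrand on the right is at most
$$f\Big(G'+\frac{G^2}{2s}\Big)+\frac s2\frac{(f')^2}f.$$
The function $G'+G^2/(2s)$ is even and equals one at zero. For $w>0$, its derivative is $G'(w)\{G(w)-w\}/s\le0$. It is therefore at most one everywhere, which gives (12) for the restricted supremum. Letting the finite sets increase to $\mathbb Q$ proves (12) by monotone convergence.

*Step 2: concavity of the mass.* Applying (12) to $u_t$ gives
$$A_{t+s}\le A_t+\frac s2I(u_t). \tag{13}$$
At a point $z$ where $u_t$ is differentiable, put $w=u_t'(z)/u_t(z)$. As $s\downarrow0$,
$$u_{t+s}(z)\ge u_t(z+sw)e^{-sw^2/2}=u_t(z)\{1+sw^2/2+o(s)\}.$$
Since $u_{t+s}\ge u_t$, Fatou's lemma applies to the difference quotients. Together with (13), it shows that $A$ has right derivative $I(u_t)/2$ at every $t\ge0$. Thus (13) says that, to the right of any point, $A$ lies below its right tangent at that point.

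This forces concavity. Otherwise, subtracting an affine function gives a continuous $F$ with the same tangent property and points $t_0<t_1<t_2$ such that $F(t_0)=F(t_2)=0>F(t_1)$. Increase $t_0$, if necessary, so that $F<0$ on $(t_0,t_1]$. A continuous function with everywhere nonnegative right derivative is nondecreasing. Hence some $t\in(t_0,t_1)$ has $F'_+(t)<0$. Then
$$F(t_2)\le F(t)+(t_2-t)F'_+(t)<0,$$
a contradiction.

Concavity gives $I(u_t)\le I(u)\le1$. By (13) and $A_t\ge1$, we obtain $A_{t+s}\le A_t+s/2\le e^{s/2}A_t$. $\square$

### A.6 Proof of Lemma 2

The density is
$$p(z)=\int_0^\infty\frac{b^3}2e^{-b^3t/2}A_t^{-m}\prod_{i=1}^mu_t(z_i)\,dt,$$
which is positive and symmetric. Lemma 1 gives $p(z)\le e^{b\|z-z'\|_1}p(z')$. Hence $p$ is finite everywhere, $\log p$ is Lipschitz, and its partial derivatives are bounded by $b$.

For $s>0$, the semigroup identity gives $u_{t+s}(z_i')\ge u_t(z_i)e^{-(z_i-z_i')^2/(2s)}$. Restrict the integral for $p(z')$ to times above $s$, shift the time variable, and use $A_{t+s}\le e^{s/2}A_t$. This yields
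$$p(z')\ge p(z)\exp\Big\{-\frac{(m+b^3)s}2-\frac{\|z-z'\|_2^2}{2s}\Big\}.$$
Taking $s=\|z-z'\|_2/\sqrt{m+b^3}$ proves the Euclidean bound.

Finally, each marginal density satisfies $\mathbb E[u_T/A_T]\le u\,\mathbb Ee^{b^2T/2}=\frac b{b-1}u$. $\square$

### A.7 Proof of Lemma 3

Let $\mathcal U(q)=\phi(\Phi^{-1}(q))$, with $\mathcal U(0)=\mathcal U(1)=0$. On $(0,1)$ we have $\mathcal U''=-1/\mathcal U$. Thus $\mathcal U$ is concave and $1/\mathcal U$ is convex.

*Step 1: a Pinsker-type inequality.* Every $[0,1]$-valued random variable $q$ with mean $\bar q$ satisfies
$$(\mathbb E|q-\bar q|)^2\le2\,\mathcal U(\bar q)\{\mathcal U(\bar q)-\mathbb E\,\mathcal U(q)\}. \tag{14}$$
We adapt a standard proof of Pinsker's inequality. We may assume $0<\bar q<1$. Taylor's formula and Jensen's inequality for the density $2(1-s)$ on $[0,1]$ give
$$\mathcal U(\bar q)+\mathcal U'(\bar q)(q-\bar q)-\mathcal U(q)=\int_0^1\frac{(1-s)(q-\bar q)^2}{\mathcal U(\bar q+s(q-\bar q))}\,ds\ge\frac{(q-\bar q)^2}{2\,\mathcal U(\bar q+(q-\bar q)/3)}.$$
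Take expectations and apply the Cauchy–Schwarz inequality. Since $\mathbb E\,\mathcal U(\bar q+(q-\bar q)/3)\le\mathcal U(\bar q)$ by concavity, (14) follows.

*Step 2: the martingale increments.* Let $\mathcal F_j$ be generated by $V_1,\dots,V_j$, and put $S_j=\mathbb E[S\mid\mathcal F_j]$. Then $S_0=0$ and $S_{m-1}=S$.

For $1\le j<m$, each later coordinate has conditional mean $(\sum_{i\ge j}V_i-V_j)/(m-j)$ given $\mathcal F_j$. The sum $\sum_{i\ge j}V_i$ is $\mathcal F_{j-1}$-measurable. Hence $S_j-d_jV_j$ is $\mathcal F_{j-1}$-measurable, where
$$d_j=g_j-\frac1{m-j}\sum_{i>j}g_i,\qquad|d_j|\le2b.$$
Let $\bar g$ be the average of $g$. The updating formula for a centered sum of squares gives
$$\sum_{j<m}\frac{m-j}{m-j+1}\,d_j^2=\sum_j(g_j-\bar g)^2\le\|g\|_2^2.$$
Therefore $\|d\|_2^2\le\|g\|_2^2+4b^2\sum_{k=2}^mk^{-1}$, and so $\|d\|_2+\|d\|_\infty\le\Gamma$.

*Step 3: the comparison.* Fix $y$, and put $q_j=\mathbb P(S>y\mid\mathcal F_j)$ and $\iota_j=\mathbb E\,\mathcal U(q_j)$. The numbers $\iota_j$ are nonnegative and nonincreasing. Apply (14) given $\mathcal F_{j-1}$, and then use Cauchy–Schwarz:
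$$(\mathbb E|q_j-q_{j-1}|)^2\le2\iota_{j-1}(\iota_{j-1}-\iota_j)=(\iota_{j-1}^2-\iota_j^2)+(\iota_{j-1}-\iota_j)^2.$$
Orthogonality of martingale increments and $|V_j|\le1$ now give
$$\begin{aligned}
\mathbb E[S\,\mathbb I\{S>y\}]&=\sum_{j<m}d_j\,\mathbb E[V_j(q_j-q_{j-1})]\\
&\le\sum_{j<m}|d_j|\Big\{\sqrt{\iota_{j-1}^2-\iota_j^2}+\iota_{j-1}-\iota_j\Big\}\\
&\le(\|d\|_2+\|d\|_\infty)\,\iota_0\le\Gamma\,\mathcal U(q_0).
\end{aligned}$$
It follows that
$$\mathbb E(S-y)_+\le\Gamma\,\mathcal U(q_0)-yq_0=\mathbb E\big[(\Gamma Z-y)\,\mathbb I\{Z>\Phi^{-1}(1-q_0)\}\big]\le\mathbb E(\Gamma Z-y)_+.\qquad\square$$

### A.8 Proof of Theorem 4

Let $C(\xi)=\log(m^{-1}\sum_je^{-\xi_j})$. Then $C(\xi+s\mathbf 1)=C(\xi)-s$ and $\|\nabla C\|_1=1$. The output is $Y=x-N(\zeta,Z)$, where
$$N(\zeta,z)=\lambda\zeta+\{C(\lambda\zeta)+\tau z+\tau^2/2\}\mathbf 1.$$

*Validity.* The $m$ middle factors in Algorithm 1 are exchangeable and sum to $m$, so each has mean one. The last factor is independent of them and also has mean one. Thus $\mathbb E_x\widetilde E_i=E_i$.

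*Privacy.* Fix $x$, a direction $v\in[-1,1]^m$, and a measurable $f$ with values in $[0,1]$. Put $F(h)=\mathbb E_{x+hv}f(Y)$ and $v^\circ=v-\bar v\mathbf 1$. The translation property of $C$ gives $N(\zeta,Z)-hv=N(\zeta',Z')$, where
$$\zeta'=\zeta-\frac{hv^\circ}\lambda,\qquad Z'=Z+\frac{C(\lambda\zeta'+hv)-C(\lambda\zeta')}\tau.$$
Changing variables, we obtain
$$F(h)=\iint f\big(x-N(\zeta,z)\big)\,p\Big(\zeta+\frac{hv^\circ}\lambda\Big)\,\phi\Big(z-\frac{C(\lambda\zeta+hv)-C(\lambda\zeta)}\tau\Big)\,dz\,d\zeta.$$
The density in this integral is positive. Hence either $F$ is constant, in which case (1) is immediate, or $0<F<1$ everywhere. Assume the latter.

For $|h|\le1$, the logarithm of the density differs from its value at $h=0$ by at most a constant times $|h|(1+|z|)$. Also, $\log p$ is differentiable almost everywhere. Dominated convergence therefore gives
$$F'(0)=\mathbb E_x[f(Y)W],\qquad W=\frac{v^\circ\cdot\nabla\log p(\zeta)}\lambda+\frac{w(\zeta)Z}\tau,$$
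where $w(\zeta)=v\cdot\nabla C(\lambda\zeta)\in[-1,1]$.

We next bound $\mathbb E(W-y)_+$. For each $s$, the function $t\mapsto\mathbb E(s+tZ)_+$ is even and convex. Replacing $w(\zeta)$ by one can therefore only increase this expectation.

By the symmetry of $p$, the law of $v^\circ\cdot\nabla\log p(\zeta)$ is unchanged if $v$ is permuted uniformly at random, independently of $\zeta$ and $Z$. Lemma 2 allows us to apply Lemma 3 given $(\zeta,Z)$, with $g=\nabla\log p(\zeta)$. For an independent standard normal $Z_1$, this gives
$$\mathbb E(W-y)_+\le\mathbb E\Big(\frac\Gamma\lambda Z_1+\frac Z\tau-y\Big)_+\le\mathbb E\Big(\frac Z\sigma-y\Big)_+.$$
The last step uses $\Gamma^2/\lambda^2+\tau^{-2}\le\sigma^{-2}$.

Choose $y=\Phi^{-1}(1-F(0))/\sigma$. Since $0\le f\le1$,
$$F'(0)\le\mathbb E(W-y)_++yF(0)\le\frac{\phi(\Phi^{-1}(F(0)))}\sigma.$$
The input $x$ was arbitrary, so $F$ is differentiable and satisfies this inequality at every $h$. Thus $(\Phi^{-1}\circ F)'\le1/\sigma$. Integrating over $0\le h\le\Delta$ proves (1).

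*Loss.* Let $\nu$ be the Airy law and $m\ge16$, so that $b/(b-1)\le2$. The loss equals $\lambda\mathbb E\zeta_1+\mathbb EC(\lambda\zeta)+\tau^2/2$. By Lemma 2,
$$\mathbb E\zeta_1\le\frac b{b-1}\int z_+u(z)\,dz\le\frac b{b-1}\Big(c_{\mathrm A}+\frac1{2b}\Big)\le\frac b{b-1}c_{\mathrm A}+\frac1b.$$
Since $\nu$ is supported on $[0,\infty)$, the same lemma gives $\mathbb P(\zeta_j<-y)\le e^{-by}$ for $y\ge0$. Hence
$$\frac{\mathbb EC(\lambda\zeta)}\lambda\le\mathbb E\max_j(-\zeta_j)\le\int_0^\infty\min(1,me^{-by})\,dy=\frac{1+\log m}b.$$
Adding these bounds and substituting $\tau^2=\sigma^2/\eta$ proves (6). $\square$

### A.9 Proof of Corollary 1

*Part (a).* The e-BH rejection set can only grow when the $e$-values increase. Multiplying all $e$-values by $e^{-c\kappa}$ has the same effect as multiplying the level by $e^{-c\kappa}$. The claim therefore follows from the construction in the proof of Theorem 3(b).

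*Part (b).* Each Gumbel step satisfies $(\mu/\sqrt{2s})$-GDP, as shown in the proof of Lemma 1 of Kuang, Gang and Xia (2026). These steps do not use the released values. The selection as a whole thus satisfies $(\mu/\sqrt2)$-GDP, and composition with Algorithm 1 gives $\mu$-GDP.

Given the data and the selected set, the $i$th output has expectation $E_i$ or zero, so it is a valid $e$-value. For the loss, apply (6) with the Airy law, the choice (9) and the smallest permitted $\lambda$, replacing $(m,\sigma)$ by $(s,\sqrt2\sigma)$. $\square$
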